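# A Short Proof of the Asymptotic Sample Complexity of LUCB for Fixed Confidence MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kejriwal, Karamchandani, and Nair (2025) determined the limiting pull fractions of LUCB as the error threshold $\delta$ tends to zero, and bounded its stopping time both almost surely and in expectation. We obtain all three results from one elementary argument, which examines the limit points of the terminal pull counts. The argument does not rely on forced exploration. It also gives the exact asymptotic sample complexity, which for Gaussian rewards is at most twice the information theoretic lower bound. Changing one equation gives the corresponding results for LUCB Greedy.

## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples the arms of a multi-armed bandit (MAB) until it can name the arm of highest mean with error probability at most $\delta$. Algorithms built on likelihood ratio tests, such as Track & Stop (Garivier and Kaufmann 2016), are usually analysed as $\delta\downarrow0$, where exact constants are available. Algorithms built on confidence intervals, such as LUCB (Kalyanakrishnan et al. 2012), have mostly been studied through upper bounds with loose constants.

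Kejriwal, Karamchandani, and Nair (2025), henceforth KKN, brought the asymptotic viewpoint to LUCB. Their main result has two parts, both stated in terms of an instance dependent constant $M$:

(i) Almost surely, the stopping time is at most $(4/M^2+o(1))\log(1/\delta)$, and the pull fractions converge to explicit limits (their Theorem 2).

(ii) The expected stopping time is at most $(4\alpha/M^2+o(1))\log(1/\delta)$, where $\alpha>1$ is a parameter of the algorithm (their Theorem 3).

Theirs is the only proof we know of. It uses forced exploration to make the estimates converge. Part (ii) takes a separate and harder argument, involving a pull budget for each arm, a high probability bound on the stopping time, and Lambert function estimates that cost the factor $\alpha$. (This account follows KKN's main text; we have not seen their supplementary material.)

In this paper, we take a shorter route. A crude count shows that the terminal pull counts, divided by $\log(1/\delta)$, are bounded by one integrable random variable. To identify their limit points, we inspect only the last pull of each arm and the last two rounds. This proves (i), and (ii) follows by dominated convergence. No sharp bound at a fixed $\delta$ is ever needed. Both upper bounds become limits, and the factor $\alpha$ disappears.

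Several ingredients come from earlier work. The equations we verify are those of KKN's heuristic calculation. The crude count is a coarse form of the argument of Kalyanakrishnan et al. (2012). Integrable times after which all estimates are accurate, and proofs that a sampling rule explores without being forced to, appear in the analysis of top-two algorithms (Qin, Klabjan, and Russo 2017; Jourdan et al. 2022). Comparing indices at an arm's last pull is a standard device for index policies. In regret minimization, Kalvit and Zeevi (2021) and Han, Khamaru, and Zhang (2024) characterize pull counts by equating upper confidence bounds.

Section 2 sets up the problem, Section 3 treats LUCB, and Section 4 treats its greedy variant.

## 2 Problem Formulation

There are $K\ge2$ arms, with 1-subGaussian reward distributions and means $\mu_1>\mu_2>\dots>\mu_K$, as in KKN. Ties among the non-optimal arms are covered in Remark 2. Write $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$.

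Each arm $i$ carries an infinite i.i.d. sequence of rewards, and $\bar X_{i,n}$ denotes the average of the first $n$. The runs for all values of $\delta$ read from the same sequences, which gives meaning to almost sure limits as $\delta\downarrow0$. Throughout, $L:=\log(1/\delta)$.

### 2.1 Lower Bound

The following benchmark is used only in Corollary 3.1. Let $\mathrm{Alt}(\boldsymbol\mu)$ be the set of mean vectors whose best arm is not arm 1, and let $\Sigma_K$ be the probability simplex. Define

$$T^*(\boldsymbol\mu)^{-1}=\sup_{w\in\Sigma_K}\ \inf_{\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\ \frac12\sum_{i=1}^K w_i(\mu_i-\lambda_i)^2. \tag{1}$$

**Theorem 1** (Garivier and Kaufmann 2016). *If an algorithm errs with probability at most $\delta$ on every unit variance Gaussian instance, then its stopping time $\tau_\delta$ on the instance $\boldsymbol\mu$ satisfies $\liminf_{\delta\to0}\mathbb E(\tau_\delta)/L\ge T^*(\boldsymbol\mu)$. Moreover, $T^*(\boldsymbol\mu)\le4\sum_{i=1}^K\Delta_i^{-2}$.*

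## 3 An Asymptotic Analysis of LUCB

### 3.1 The LUCB Algorithm

We study Algorithm 1 of KKN. Let $\hat N_i$ count all pulls of arm $i$, and let $\hat\mu_i=\bar X_{i,\hat N_i}$. Let $N_i$ count only the pulls of arm $i$ that are not due to forced exploration. Put $\hat t=\sum_i\hat N_i$ and $t=\sum_iN_i$.

Fix $\alpha>1$ and let $c=\sum_{n\ge1}n^{-\alpha}$. The confidence bounds are

$$UCB_i=z_i+r(N_i),\qquad LCB_i=z_i-r(N_i),\qquad r(n)=\sqrt{\frac{2\left(L+\log(2Kcn^\alpha)\right)}{n}},$$

where the centre $z_i$ is the value of $\hat\mu_i$ just after the latest unforced pull of arm $i$. The algorithm makes one unforced pull of each arm, and then repeats the following.

- **Forced exploration.** If some arm has $\hat N_i<\sqrt{\hat t}-K/2$, pull an arm with the smallest $\hat N_i$.
- **Round.** Otherwise, choose the *top arm* $a\in\arg\max_i\hat\mu_i$ and the *challenger* $b\in\arg\max_{i\ne a}UCB_i$. Pull both, testing after each pull whether $LCB_a\ge UCB_b$. If either test succeeds, stop at the end of the round.

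Let $R$ be the number of rounds played. Let $n_i$, $t(\delta)$ and $\hat t(\delta)$ be the terminal values of $N_i$, $t$ and $\hat t$, so that $t(\delta)=\sum_in_i=K+2R$.

We record three consequences of the definitions, taking $L\ge\alpha$ from now on.

**(A)** Each of $\hat\mu_i$ and $z_i$ equals $\bar X_{i,n}$ for some $n\ge N_i$.

**(B)** The function $r$ is decreasing on $[1,\infty)$, as one sees by differentiating $r^2$. If $\delta\to0$ and $n/L\to x\in[0,\infty)$ with $n\geq1$, then $r(n)\to\sqrt{2/x}$, where $\sqrt{2/0}:=\infty$.

**(C)** A forced pull of arm $i$ leaves $\hat N_i\le\sqrt{\hat t}$. Hence $0\le\hat N_i-N_i\le\sqrt{\hat t}$ at all times. Summing over $i$ and using $K\sqrt{\hat t}\le(\hat t+K^2)/2$ gives $\hat t\le2t+K^2$.

### 3.2 Heuristic Calculations

Suppose that $n_i\approx x_iL$, so that the final interval of arm $i$ is roughly $\mu_i\pm\sqrt{2/x_i}$. KKN's picture of termination has three features.

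- **Balance.** Arm 1 receives half of the pulls.
- **Alignment.** The UCBs of the other arms share a common level.
- **Contact.** The LCB of arm 1 has just reached that level.

In symbols,

$$x_1=\sum_{j\ge2}x_j, \tag{2}$$

$$\mu_1-\sqrt{2/x_1}=\mu_j+\sqrt{2/x_j}\qquad(j\ge2). \tag{3}$$

These equations have exactly one positive solution. Indeed, with $M=\sqrt{2/x_1}$, equation (3) gives

$$x_1=\frac2{M^2},\qquad x_j=\frac2{(\Delta_j-M)^2}\quad(j\ge2), \tag{4}$$

and (2) becomes KKN's equation for $M$:

$$\sum_{j\ge2}\left(\frac{M}{\Delta_j-M}\right)^2=1. \tag{5}$$

The term $j=2$ forces any positive root to be at most $\Delta_2/2$. On $[0,\Delta_2/2]$, the left side increases strictly and continuously from $0$ to at least $1$. So (5) has a unique positive root, and $M$ denotes this root from now on.

### 3.3 Formal Asymptotic Results for LUCB

The following statements contain Theorems 2 and 3 of KKN.

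**Theorem 2.** *Under LUCB, almost surely,*

$$\lim_{\delta\to0}\frac{\hat t(\delta)}{\log(1/\delta)}=\frac4{M^2},\qquad 
\lim_{\delta\to0}\frac{n_j}{\hat t(\delta)}=\begin{cases}\dfrac12,&j=1,\\[2mm] \dfrac12\left(\dfrac{M}{\Delta_j-M}\right)^2,&j\ne1.\end{cases}$$

*The fractions have the same limits if forced pulls are included in the numerator.*

**Theorem 3.** *Under LUCB,*

$$\lim_{\delta\to0}\frac{\mathbb E(\hat t(\delta))}{\log(1/\delta)}=\frac4{M^2}.$$

The proofs use two counting lemmas. Fix $\varepsilon=\frac14\min_{i<K}(\mu_i-\mu_{i+1})$, and let $S$ be the least positive integer such that $|\bar X_{i,n}-\mu_i|<\varepsilon$ for all $i$ and all $n\ge S$. This random variable does not depend on $\delta$. All its moments are finite, since the subGaussian tail bound gives

$$\mathbb P(S>s)\le2K\sum_{n\ge s}e^{-n\varepsilon^2/2}.$$

**Lemma 1** (A crude bound). *For all $\delta$ below a deterministic threshold, $R\le1+K(S+3L/\varepsilon^2)$.*

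*Proof.* By (B), $r(3L/\varepsilon^2)\le\varepsilon$ for small $\delta$. Put $q=S+3L/\varepsilon^2$, and suppose a round begins with $N_a,N_b\ge q$. Since $\hat\mu_a\ge\hat\mu_b$, (A) gives $\mu_a>\mu_b-2\varepsilon$. By the choice of $\varepsilon$, this forces $\mu_a\ge\mu_b+4\varepsilon$. So throughout the round,

$$LCB_a>\mu_a-2\varepsilon\ge\mu_b+2\varepsilon>UCB_b,$$

and the round is the last. Every other round therefore increments a count $N_i$ that is below $q$, which can happen at most $Kq$ times. ∎

Now fix a sample path on which $\bar X_{i,n}\to\mu_i$ for every $i$. Almost every path qualifies, by the strong law of large numbers. On this path, $S$ and $B:=\sup_{i,n}|\bar X_{i,n}|$ are finite constants, and the argument up to the end of the proof of Theorem 2 is deterministic.

**Lemma 2** (LUCB explores by itself). *Fix an integer $s\ge1$. For all sufficiently small $\delta$, every arm has $N_i>s$ once $Ks$ rounds have been played.*

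*Proof.* We have $r(s)-r(s+1)\to\infty$ as $\delta\to0$. Once this difference exceeds $2B$, every arm with $N_i\le s$ has a larger UCB than every arm with $N_i>s$. So as long as some arm has $N_i\le s$, either the top arm or the challenger is such an arm. After $Ks$ pulls of such arms, none remains. ∎

Suppose we select one round from the run for each $\delta$. Call the selected round *late* if its index tends to infinity as $\delta\to0$. By Lemma 2 and (A),

$$\text{throughout a late round, } z_i=\mu_i+o(1)\text{ for all } i,\text{ and } a=1\text{ for small }\delta. \tag{6}$$

*Proof of Theorem 2.* All counts $N_i$ are at most $R+1$, so the successful test gives

$$2B\ge z_a-z_b\ge2r(R+1)\ge2\sqrt{2L/(R+1)}.$$

Thus

$$R+1\ge2L/B^2. \tag{7}$$

By Lemma 1, the vector $(n_i/L)_i$ stays bounded as $\delta\to0$. Take any sequence $\delta\to0$ along which it converges, and call the limit $(x_i)_i$. We show that this limit is positive and satisfies (2) and (3).

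*Balance.* By Lemma 2 with $s=S$, for small $\delta$ every round after the first $KS$ pulls arm 1 and one other arm. So $n_1$ and $\sum_{j\ge2}n_j$ both equal $R+O(1)$. This proves (2), and both sides of (2) are positive by (7).

*Alignment.* For $j\ge2$, put $u_j=\mu_j+\sqrt{2/x_j}$. We claim that $u_j\ge u_k$ for all $j,k\ge2$. If $x_j=0$, then $u_j=\infty$ and the claim is trivial. If $x_j>0$, the last round that pulls arm $j$ has index at least $n_j-1$, and so is late. By (6), its top arm is arm 1, so its challenger is arm $j$. At the start of that round,

$$z_j+r(n_j-1)=UCB_j\ge UCB_k\ge z_k+r(n_k).$$

Taking limits with (6) and (B) proves the claim. Hence all the $u_j$ have a common value $u$. Some $x_j$ with $j\ge2$ is positive, so $u$ is finite, and therefore every $x_j$ is positive.

*Contact.* Rounds $R-1$ and $R$ are late by (7), and during them $n_i-2\le N_i\le n_i$. So in both rounds $a=1$ and

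$$LCB_a-UCB_b=\mu_1-\sqrt{2/x_1}-u+o(1),$$

whichever arm is the challenger. The left side is negative at the tests of round $R-1$, and nonnegative at some test of round $R$. Hence $\mu_1-\sqrt{2/x_1}=u$, which is (3).

The bounded vector $(n_i/L)_i$ thus has (4) as its only limit point, and so converges to (4). In particular, $t(\delta)/L\to2x_1=4/M^2$. By (C), there are only $O(\sqrt L)$ forced pulls. All the assertions follow. ∎

*Proof of Theorem 3.* By (C) and Lemma 1, for all $\delta$ below a deterministic threshold,

$$\frac{\hat t(\delta)}{L}\le\frac{K^2+2K+4R}{L}\le K^2+2K+4+\frac{12K}{\varepsilon^2}+4KS.$$

The right side is integrable and does not depend on $\delta$. Apply dominated convergence to Theorem 2. ∎

**Remark 1.** Forced exploration entered only through the upper bounds in (C), so both theorems also hold without it. This covers a literal reading of KKN's pseudocode, in which the set of under-explored arms starts empty and is refreshed only after a forced pull. The proofs are also unchanged if the centres $z_i$ are updated after forced pulls, since (A) still holds.

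**Remark 2.** With forced exploration, both theorems extend to $\mu_1>\mu_2\ge\dots\ge\mu_K$. Only Lemma 1 used that the non-optimal means are distinct. Take $\varepsilon=\Delta_2/4$. A round begins only when every $\hat N_i\ge\sqrt{\hat t}-K/2$. So after the first $(S+K)^2$ rounds, every $\hat N_i\ge S$, whence $a=1$ and $\mu_a\ge\mu_b+4\varepsilon$. Lemma 1 then holds with the extra term $(S+K)^2$, which is integrable.

Finally, we compare Theorem 3 with the lower bound. Corollary 3.1 of KKN gives the factor $6\alpha$, and equation (5) improves this to $2$.

**Corollary 3.1.** *For a unit variance Gaussian instance, LUCB satisfies*

$$\lim_{\delta\to0}\frac{\mathbb E(\hat t(\delta))}{\log(1/\delta)}\le2T^*(\boldsymbol\mu)\le8\sum_{i=1}^K\frac1{\Delta_i^2},$$

*with equality throughout when $K=2$.*

*Proof.* Fix $w\in\Sigma_K$ and $j\ge2$. Replacing both $\mu_1$ and $\mu_j$ by $\mu_1-M$ gives a point in the closure of $\mathrm{Alt}(\boldsymbol\mu)$. So the infimum in (1) is at most

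$$\tfrac12\left(w_1M^2+w_j(\Delta_j-M)^2\right).$$

Average these bounds over $j$ with the weights $M^2/(\Delta_j-M)^2$, which sum to one by (5). The average is $M^2/2$ for every $w$, so $4/M^2\le2T^*(\boldsymbol\mu)$. The second inequality is part of Theorem 1. When $K=2$, we have $M=\Delta_2/2$, and both ends equal $16/\Delta_2^2$. ∎

## 4 The Greedy Variant of LUCB

In KKN's LUCB Greedy, a round pulls only one of $a$ and $b$, namely the one with fewer pulls, with ties broken arbitrarily. We measure pulls by $N_i$; Remark 3 shows that using $\hat N_i$ gives the same results.

### 4.1 Heuristic Calculations

Arm 1 should now keep pace with its most sampled rival, so (2) is replaced by

$$x_1=\max_{j\ge2}x_j. \tag{8}$$

Under (3), this maximum is attained at $j=2$, which gives $\sqrt{2/x_1}=\Delta_2/2$. The unique positive solution of (3) and (8) is therefore $x_i=2/(\Delta_i-\Delta_2/2)^2$ for $1\le i\le K$.

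### 4.2 Formal Asymptotic Results for LUCB Greedy

Let $M_g=\sum_{i=1}^K(\Delta_i-\Delta_2/2)^{-2}$.

**Theorem 4.** *Under LUCB Greedy, $\hat t(\delta)/\log(1/\delta)\to2M_g$ almost surely and in mean as $\delta\to0$. Moreover, almost surely,*

$$\lim_{\delta\to0}\frac{n_i}{\hat t(\delta)}=\frac1{M_g(\Delta_i-\Delta_2/2)^2}.$$

This sharpens Theorems 4 and 5 of KKN. The fractions printed in their Theorem 4 sum to $M_g^3$, which we take to be a misprint, since the ones above agree with their heuristic calculation.

*Proof.* Lemmas 1 and 2 require only that each round pull whichever of $a$ and $b$ has the smaller count. So they remain valid, as do (6) and (7). Let $(x_i)_i$ be a limit point of $(n_i/L)_i$. Since now $\sum_in_i=K+R$, it is nonzero by (7).

If $x_j>0$ for some $j\ge2$, the last round that pulls arm $j$ is late, and so has $(a,b)=(1,j)$. The greedy rule gives $n_j-1\le n_1$, so $x_j\le x_1$. In particular, $x_1>0$. The last round that pulls arm 1 is then late, and gives $n_1-1\le\max_{j\ge2}n_j$. This proves (8), with both sides positive.

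The alignment and contact steps apply unchanged and give (3). Hence $n_i/L\to2/(\Delta_i-\Delta_2/2)^2$. As before, (C) and dominated convergence complete the proof. ∎

**Remark 3.** Suppose the greedy rule compares $\hat N_a$ with $\hat N_b$ instead. By (C), in each of the first $\rho$ rounds the chosen arm has $N_i\le\min(N_a,N_b)+h(\rho)$, where $h(\rho)=\sqrt{2\rho+2K+K^2}$. The counts of rounds in Lemmas 1 and 2 then satisfy $\rho\le K(q+h(\rho))$ and $\rho\le K(s+h(\rho))$, respectively. So the lemmas hold with $Kq$ and $Ks$ replaced by $2Kq+C_K$ and $2Ks+C_K$, where $C_K$ depends only on $K$. The two inequalities that prove (8) acquire an error $h(R)=o(L)$, which vanishes on dividing by $L$.
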